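# Horizon-Free Residual Bounds for Critical Clearing Times of Event-Structured Physics-Informed Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical clearing time (CCT) measures how long a fault can persist before a power system loses synchronism. Hao, Hu, Zhong and Wang bounded the CCT error of an event-structured physics-informed neural network by its residuals. Their constants grow exponentially with the assessment horizon $T$, and their bound requires exponentially small residuals. We remove both restrictions when synchronism is lost through a controlling saddle or by grazing the angle threshold. Under standard dynamical assumptions, these two mechanisms cover almost every threshold. For a saddle with unstable eigenvalue $\lambda$, the CCT error is at most a horizon-independent multiple of $\int_0^T e^{-\lambda t}|r(t)|\,dt+e^{-\lambda T}\xi$, where $r$ is the residual and $\xi$ is the smoothing and sampling error. When one generator pair is critical, this bound is optimal for every sufficiently small residual profile. One adjoint solve then gives a CCT of second-order accuracy and a CCT sensitivity of first-order accuracy, again uniformly in $T$.

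## 1 Introduction

A neural surrogate for transient-stability assessment predicts the rotor trajectories for each fault severity and clearing time. The CCT is then read off as the first clearing time at which the predicted angle separation reaches a threshold $\Delta$. For the event-structured PINN (ES-PINN), Hao et al. (2026, Theorem 1) proved

$$
|\widehat{\mathrm{CCT}}-\mathrm{CCT}|\le
\frac{2(C_2\mathcal R_2+C_3\mathcal R_3)+\varepsilon+\log(N)/\beta+K_th_t}{\mu}+\tau_{\rm root}. \tag{1}
$$

Here $\mathcal R_2,\mathcal R_3$ are the $L^1$ residuals of the fault-on and post-clearing phases. The next three terms are smoothing and sampling errors, and $\mu$ is the growth rate of the stability margin. The constants satisfy $C_2\ge C_3=e^{\Lambda_3(T-t_{c,\min})}$, where $\Lambda_3$ is a Lipschitz constant.

The hypotheses of (1) force its numerator to be below $\Delta$. They also force $\mu\le\Delta/h_c$, where $h_c$ is the clearing-grid spacing. The admissible residual therefore shrinks exponentially with $T$, and on a fixed grid the bound grows exponentially.

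A better trajectory estimate cannot repair this, because trajectories near a saddle do separate exponentially. However, the same instability amplifies a change of clearing time, and the two amplifications cancel in the CCT. To exploit the cancellation, we compare the learned critical trajectory with the exact critical trajectory, each at its own clearing time.

The paper makes four contributions. **(i)** We prove a residual-to-CCT bound whose constant and admissible residual level do not depend on $T$. **(ii)** We obtain a second-order corrected CCT, and a sensitivity estimate with an error bound relative to the exact reduced model. **(iii)** We prove a matching lower bound in the saddle case. **(iv)** We show that our hypotheses hold for almost every threshold under standard assumptions, and we verify them for a damped single-machine system.

### 1.1 Related Work

Residual-based trajectory bounds for PINNs are given by Hillebrecht and Unger (2022), Liu, Huang and Protopapas (2023), and Huseynov, Ahmadova and Bashirov (2026). Tripathi and Raissi (2026) bound jump-time and trajectory errors of hybrid systems on a fixed horizon. These results compare trajectories at the same parameter value. Theorem 3(b) shows that such a comparison cannot be uniform in $T$ near a controlling saddle.

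The description of stability boundaries by stable manifolds is due to Chiang, Hirsch and Wu (1988). Fisher and Hiskens (2020) and Fisher (2025) study their dependence on parameters of the exact model. Our dynamical assumptions come from this literature.

Our tools also have classical origins. Adjoint correction of outputs is developed by Pierce and Giles (2000), and Chaudhry et al. (2020) give adjoint error estimates for threshold-crossing times. Mishra (2020) computes CCT sensitivities from variational equations. The decaying adjoint weight is that of Melnikov's method (Palmer 1984), and Beyn (1990) uses exponential dichotomies to bound truncation errors for connecting orbits. What we add is a sharp estimate, uniform in the horizon, for the first crossing extracted from arbitrary approximate trajectories.

## 2 Problem Setup

We use the reduced swing model of Hao et al.,

$$
\dot\delta=\omega_b(\omega-\omega_0),\qquad
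2H\dot\omega=P_m-P_e(\delta;Y)-D(\omega-\omega_0),
$$

with $P_{e,i}=\sum_jE_iE_j|Y_{ij}|\cos(\delta_i-\delta_j-\angle Y_{ij})$. The state $x\in\mathbb R^n$ consists of the speeds and the angles relative to a reference machine.

A fault of severity $\alpha$, in a compact interval $\mathcal A_0$, is applied at time $t_f$. It is cleared at time $s\in\mathcal T=[s_{\min},s_{\max}]\subset(t_f,T)$. The fault-on and post-clearing vector fields are $f_2(x;\alpha)$ and $f_3(x)$. We use only that they are $C^2$ with bounded first and second derivatives, so lossy networks are included.

The maximum pairwise angle separation has the form $d(x)=\max_{c\in\mathcal C}c\cdot x$, with one vector $c$ for each ordered generator pair. Put $\Omega=\{d<\Delta\}$.

For $r\in L^1(t_f,T)$, extended by zero, let $x_r(t;\alpha,s)$ be the continuous trajectory that equals the pre-fault state until $t_f$ and then solves

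$$
\dot x_r=f_2(x_r;\alpha)+r\quad(t_f<t<s),\qquad
\dot x_r=f_3(x_r)+r\quad(t>s).
$$

Its hard margin is

$$
m_r(\alpha,s)=\max_{0\le t\le T}d(x_r(t;\alpha,s))-\Delta .
$$

We drop the subscript when $r=0$. The exact CCT, written $s_T(\alpha)$, is the first $s\in\mathcal T$ with $m(\alpha,s)\ge0$.

A *hard-chained surrogate* has the exact pre-fault state and is absolutely continuous in time, including across events. ES-PINN is an example. At each query $(\alpha,s)$, such a surrogate equals $x_r$, where $r=r(\cdot;\alpha,s)$ is its residual.

A *readout with error $\xi$* is a function $M(\alpha,s)$, continuous in $s$, with $|M-m_r|\le\xi$. For the log-sum-exp margin of Hao et al., one may take

$$
\xi=\varepsilon+\log(N)/\beta+\widehat K h_t,
$$

where $\widehat K$ is a Lipschitz constant in time of the learned angle differences.

The extraction procedure scans a grid spanning $\mathcal T$, with spacing at most $h_c$, for the first cell in which $M$ passes from negative to nonnegative. It returns a value $\widehat{\mathrm{CCT}}$ within $\tau_{\rm root}$ of a zero $\hat s$ of $M$ in that cell.

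We measure residuals by

$$
\|r\|_*=\sup_t\int_t^{t+1}|r|,\qquad
\|r\|_\lambda=\int_0^Te^{-\lambda t}|r(t)|\,dt .
$$

Note that $\|r\|_*\le\min\{\|r\|_{L^1},\|r\|_{L^\infty}\}$ and $e^{-\lambda T}\|r\|_*\le\|r\|_\lambda$.

## 3 Mechanisms of Synchronism Loss

An exact trajectory *recovers* if it stays in $\Omega$ forever and approaches a compact, asymptotically stable invariant subset of $\Omega$. Usually this set is the post-clearing operating point.

We assume that there is a continuous function $s_\infty:\mathcal A_0\to\operatorname{int}\mathcal T$ such that all trajectories with $s<s_\infty(\alpha)$ recover. Those with $s=s_\infty(\alpha)$ are called *limiting trajectories*. We consider two mechanisms.

**(S) Controlling saddle.** There is a hyperbolic equilibrium $u\in\Omega$ of $f_3$ of type one, that is, with exactly one unstable eigenvalue $\lambda>0$. It has the following properties.

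1. The limiting trajectories stay in $\Omega$ and converge to $u$, uniformly in $\alpha$.
2. At their clearing states, $f_2-f_3$ is not tangent to the stable manifold of $u$.
3. One branch of the unstable manifold of $u$ recovers. The other branch, $\zeta(t)$, lies in $\Omega$ for $t<0$ and exits transversally at $t=0$. This means that $d(\zeta(0))=\Delta$, and that $c\cdot\dot\zeta(0)>0$ for every $c$ in $\mathcal C_0=\{c\in\mathcal C:c\cdot\zeta(0)=\Delta\}$.

**(G) Grazing.** There is a time $T_1>s_{\max}$ such that each limiting trajectory, restarted at $T_1$, recovers. The margin $m^{T_1}$ for the horizon $T_1$ satisfies the transversality condition of Hao et al.: for some $\mu,\rho_1>0$,

$$
\operatorname{sgn}(s-s_\infty)\,m^{T_1}(\alpha,s)\ge\mu|s-s_\infty|
\quad\text{when }|s-s_\infty|\le\rho_1 .
$$

Neither condition involves $T$ or the surrogate. In the usual setting of direct stability methods, one of them almost always holds.

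**Proposition 1 (Two mechanisms suffice).** *Fix $\alpha$ and assume the following.*

- *(a) All equilibria of $f_3$ are hyperbolic, and every forward orbit with bounded $d$ converges to one of them.*
- *(b) No unstable branch of a type-one equilibrium converges to an unstable equilibrium.*
- *(c) The fault-on trajectory is transverse to the stable manifolds of the equilibria.*

*Then for almost every $\Delta>0$, if the first non-recovering clearing time is interior to $\mathcal T$, either (S) or (G) holds with $\mathcal A_0=\{\alpha\}$.*

The proof is in Appendix C.

## 4 Boundary Error and Adjoint Correction

Let $r$ be the residual of the single learned trajectory at $(\alpha,\hat s)$, and define

$$
\mathcal E=
\begin{cases}
\|r\|_\lambda+e^{-\lambda T}\xi&\text{under (S)},\\[1mm]
\int_0^{T_1}|r|+\xi&\text{under (G)}.
\end{cases}
$$

**Theorem 1 (Horizon-free residual-to-CCT control).** *Assume (S) or (G). There are constants $C,\eta,\rho,T_0>0$, independent of the horizon, the severity and the surrogate, with the following property.*

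*Let $T\ge T_0$, $\alpha\in\mathcal A_0$, $h_c\le\rho/2$ and $\xi\le\eta$. Suppose that $\|r(\cdot;\alpha,s)\|_*\le\eta$ for $s\le s_\infty(\alpha)+\rho$. Then the first sign-changing cell exists, and every zero $\hat s$ in it satisfies $|\hat s-s_T|\le C\mathcal E$. Consequently,*

$$
|\widehat{\mathrm{CCT}}(\alpha)-s_T(\alpha)|\le C\mathcal E+\tau_{\rm root}. \tag{2}
$$

*Moreover, $0<s_T-s_\infty\le Ce^{-\lambda T}$ under (S), and $s_T=s_\infty$ under (G).*

The residual may stay at a fixed level for all time. Its $L^1$ norm may thus grow linearly in $T$, whereas (1) requires it to decay exponentially. Under (S), late residuals are discounted, and all smoothing and sampling errors are multiplied by $e^{-\lambda T}$. The last assertion extends the guarantee to the infinite-horizon boundary.

The remaining results concern case (S) with a single critical pair, $\mathcal C_0=\{c\}$. In them, $\eta$ may be smaller and $C$ larger, still independently of $T$.

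Let $\hat x$ be the learned trajectory at $(\alpha,\hat s)$. Let $\hat\psi$ be the continuous solution of

$$
-\dot{\hat\psi}=Df_q(\hat x)^{\mathsf T}\hat\psi,\qquad \hat\psi(T)=c, \tag{3}
$$

where $q=2$ before $\hat s$ and $q=3$ afterwards. Put $\hat\mu=\hat\psi(\hat s)\cdot(f_2-f_3)(\hat x(\hat s))$ and

$$
\tilde s=\hat s+\frac1{\hat\mu}\Big(\int_{t_f}^T\hat\psi\cdot r\,dt+\Delta-c\cdot\hat x(T)\Big),
\qquad
\widehat\Sigma=-\frac1{\hat\mu}\int_{t_f}^{\hat s}\hat\psi\cdot\partial_\alpha f_2(\hat x;\alpha)\,dt. \tag{4}
$$

**Theorem 2 (Corrected boundary and sensitivity).** *Assume (S) with $\mathcal C_0=\{c\}$ and the hypotheses of Theorem 1. Then $\hat\mu>0$ and*

$$
|\tilde s-s_T|\le C(\|r\|_*+\xi)\,\mathcal E .
$$

*If $\mathcal A_0$ has positive length, then $s_T$ is $C^1$ in $\alpha$ and*

$$
\Big|\widehat\Sigma-\frac{ds_T}{d\alpha}\Big|\le C\mathcal E .
$$

Both quantities in (4) are computed from the surrogate and one linear solve. Hao et al. differentiate the learned boundary and note that this gives no error bound relative to the exact sensitivity. The estimate $\widehat\Sigma$ has such a bound, and the bound involves no derivative of the residual.

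**Theorem 3 (Optimality).** *Assume (S) with $\mathcal C_0=\{c\}$, and fix $\alpha$.*

*(a) Let $T\ge T_0$ and $\xi\in[0,\eta]$, and let $p:[t_f,T]\to[0,\eta]$ be continuous. There are a hard-chained surrogate with $|r(t;\alpha,s)|=p(t)$ and a readout with error $\xi$ such that every extracted zero satisfies $\hat s-s_T\ge\mathcal E/C$.*

*(b) For all large $T$, there are a clearing time $s$ and a post-clearing residual with $\|r\|_{L^1}\le Ce^{-\lambda T}$ such that $|m_r(\alpha,s)-m(\alpha,s)|>\eta$.*

By (a), no bound based only on the residual magnitude and the readout error improves on $\mathcal E$ by more than a constant factor. By (b), any argument that needs a uniformly small margin error, as the proof of (1) does, must assume exponentially small residuals.

## 5 Single-Machine Example

Consider a machine connected to an infinite bus,

$$
\ddot\varphi+D\dot\varphi=P-K\sin\varphi,\qquad 0<P<K,\quad D>0,
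$$

with $d=|\varphi|$ and $\Delta=\pi$. It starts at rest at $\varphi_0=\arcsin(P/K)$. The fault replaces $K$ by $(1-\alpha)K$, with $\mathcal A_0\subset(1-P/K,1]$. We verify (S) for

$$
u=(\pi-\varphi_0,0),\qquad
\lambda=\tfrac12\Big(\sqrt{D^2+4\sqrt{K^2-P^2}}-D\Big).
$$

**Unstable branches.** After clearing, the energy $\frac12\dot\varphi^2+U(\varphi)$ decreases, where $U=-P\varphi-K\cos\varphi$. We have $U(-\pi)>U(\pi-\varphi_0)$. Hence every state with $-\pi<\varphi<\pi-\varphi_0$ and less energy than $u$ stays in that strip and converges to $(\varphi_0,0)$. This includes the left branch. On the right branch, $P-K\sin\varphi>0$ up to $\varphi=\pi$, so this branch reaches $\pi$ with positive speed.

**The crossing.** The stable branch that approaches $u$ from the left has more energy than $u$. Over $[\varphi_0,\pi-\varphi_0)$ it is therefore a graph $\dot\varphi=g(\varphi)>0$. An orbit starting with $0\le\dot\varphi<g(\varphi)$ cannot cross this graph. It comes to rest before $\pi-\varphi_0$ and recovers.

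During the fault the accelerating power is positive. The fault-on trajectory thus reaches $\pi-\varphi_0$ with positive speed and meets the graph on the way. At any such meeting, $f_2-f_3=(0,\alpha K\sin\varphi)$ points upward. The crossing is therefore transverse and unique, and its time $s_\infty(\alpha)$ is continuous. The crossing points fill a compact arc of the stable branch, which gives uniform convergence to $u$.

So (S) holds whenever $\mathcal T$ contains these times in its interior. If $|r|\le\epsilon\le\eta$, the worst-case error of $\hat s$ has order exactly $\epsilon+e^{-\lambda T}\xi$, uniformly for large $T$. For a residual of any fixed magnitude $\epsilon>0$, the hypotheses of (1) fail once $T$ is large.

## 6 Conclusion

The CCT is well conditioned with respect to physics residuals even when the trajectories that define it are not. Near a controlling saddle, the sharp measure of error is the residual discounted at the unstable eigenvalue.

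The gain over (1) uses assumptions on the post-clearing dynamics that (1) does not make. Our constants come partly from compactness and are not evaluated numerically. For $T<T_0$, (1) remains available under its own hypotheses. As in (1), the residual norms are continuous quantities and the reference is the reduced model. Boundaries controlled by periodic orbits or by saddles of higher type are not covered.

## Appendix A. Proof of the Horizon-Free Control Theorem

We first locate all forced trajectories whose margin is nearly zero. We then estimate adjoint solutions along them, and finally compare clearing times.

**Notation.** Constants $C$ depend only on the exact model, $\mathcal A_0$, $\mathcal T$ and $\Delta$. They remain valid when $\eta$ is decreased. We write $a\asymp b$ for $a/C\le b\le Ca$.

On an interval of fixed length, Gronwall's inequality shows that a forced trajectory is a Lipschitz function of its initial state, of $(\alpha,s)$ and of $r\in L^1$, uniformly on bounded sets. We call this *finite-time continuity*.

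The first lemma is a form of the classical total-stability principle.

**Lemma A.1 (Robust recovery).** *Let $Z$ be a compact set of states whose $f_3$-orbits recover. There is $\gamma>0$ such that every solution of $\dot y=f_3(y)+r$ with $\|r\|_*\le\gamma$ that starts within $\gamma$ of $Z$ satisfies $d(y)\le\Delta-\gamma$ at all later times.*

*Proof.* By compactness it suffices to treat one state. Its orbit approaches an asymptotically stable compact set $\Gamma\subset\Omega$. Let $\Gamma_a$ be the closed $a$-neighborhood of $\Gamma$. There are $a,\ell>0$ such that exact orbits from $\Gamma_a$ stay in a compact subset of $\Omega$ and lie in $\Gamma_{a/2}$ at time $\ell$.

For small $\|r\|_*$, a forced solution from $\Gamma_a$ therefore stays in a slightly larger compact subset of $\Omega$ for time $\ell$, and is then in $\Gamma_a$ again. This repeats indefinitely. The given orbit reaches $\Gamma_{a/2}$ in finite time, and finite-time continuity covers that initial segment. ∎

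**Coordinates at the saddle.** Lemmas A.2–A.7 assume (S). A linear change of coordinates alters norms only by constant factors. We may thus write vectors as $w=(w_+,w_-)\in\mathbb R\times\mathbb R^{n-1}$ and assume

$$
A_0:=Df_3(u)=\operatorname{diag}(\lambda,B),\qquad
w_-\cdot Bw_-\le-2\nu|w_-|^2,\qquad 0<2\nu\le\lambda .
$$

We orient the coordinates so that $\zeta$ leaves $u$ in the direction $(1,0)$. Fix a box

$$
Q=\{u+w:|w_+|\le\kappa,\ |w_-|\le\kappa\}\subset\Omega
$$

on which $\|Df_3-A_0\|\le\nu/3$. Let $\mathcal K=\{w:2|w_-|<w_+\}$. This cone is open and convex, and

$$
w\cdot w'\ge\tfrac13|w||w'|\qquad(w,w'\in\mathcal K). \tag{5}
$$

**Lemma A.2 (Cone estimates).**

*(a) Let $\dot w=A(t)w$ with $\|A-A_0\|\le\nu/3$. The cones $\pm\mathcal K$ are forward invariant, and inside them*

$$
\Big|\frac{d}{dt}\log|w_+|-\lambda\Big|\le\tfrac32\|A-A_0\|\le\lambda/4 .
$$

*If $w$ avoids both cones on $[\sigma,t]$, then $|w(t)|\le3e^{-\nu(t-\sigma)}|w(\sigma)|$. The same statements hold for $-\dot\psi=A^{\mathsf T}\psi$ in reversed time.*

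*(b) If $\dot y=f_3(y)+r$ and $y\in Q$ on $[\sigma,t]$, then $\nu\int_\sigma^t|y-u|\le2\kappa+2\int_\sigma^t|r|$.*

*Proof.* (a) Almost everywhere,

$$
|\dot w_+-\lambda w_+|\le\|A-A_0\||w|,\qquad
\tfrac{d}{dt}|w_-|\le-2\nu|w_-|+\tfrac\nu3|w| .
$$

In $\mathcal K$ we have $|w|\le\frac32w_+$. This gives the growth estimate. It also gives invariance, because

$$
\tfrac d{dt}(w_+-2|w_-|)\ge(\lambda-\tfrac32\nu)w_+>0 .
$$

Outside both cones, $|w|\le3|w_-|$, so $\frac d{dt}|w_-|\le-\nu|w_-|$. Transposition preserves all the hypotheses.

(b) The function $z=y-u$ solves $\dot z=Az+r$, where $A$ is an average of $Df_3$ over a segment in $Q$. Hence

$$
\tfrac d{dt}(|z_+|-|z_-|)\ge2\nu(|z_+|+|z_-|)-\tfrac{2\nu}3|z|-2|r|\ge\nu|z|-2|r| .
$$

Integrating proves the claim. ∎

**Entry time.** Choose $t_1>s_{\max}$ after which all limiting trajectories lie in the concentric box of half the size of $Q$. For $t>s$, the derivative $v=\partial_sx$ solves the variational equation with initial value $(f_2-f_3)(x(s))$.

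Along a limiting trajectory, the variational solutions tangent to the stable manifold decay, and they form a hyperplane. By (S), $v$ is not in this hyperplane. If $v$ decayed, then all solutions would decay, contradicting growth in $\mathcal K$. By Lemma A.2(a), $v$ therefore enters $\mathcal K$ or $-\mathcal K$.

The cones are open and invariant, and $\mathcal A_0$ is compact and connected. After increasing $t_1$, we obtain a sign $\iota$, a compact convex set $V\subset\iota\mathcal K$ and $\rho_0>0$ such that

$$
s\in\mathcal T,\qquad x(t_1;\alpha,s)\in\operatorname{int}Q,\qquad \partial_sx(t_1;\alpha,s)\in V
\qquad\text{whenever }|s-s_\infty(\alpha)|\le\rho_0. \tag{6}
$$

**Lemma A.3 (Exit along an unstable branch).** *Let $y_j=x_{r_j}(\cdot;\alpha_j,s_j)$ with $\|r_j\|_*\to0$ and $s_j-s_\infty(\alpha_j)\to0$. Suppose that $y_j$ meets $\partial Q$ after $t_1$, first at time $\tau_j$. Then $\tau_j\to\infty$, and a subsequence of $y_j(\tau_j+\cdot)$ converges locally uniformly to an unstable branch of $u$.*

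*Proof.* Finite-time continuity gives $\tau_j\to\infty$. Pass to a subsequence along which $y_j(\tau_j)$ converges in $\partial Q$. By finite-time continuity in both time directions, $y_j(\tau_j+\cdot)$ converges to an exact orbit $z$, and $z(t)\in Q$ for $t\le0$.

Lemma A.2(b) gives $\int_{-\infty}^0|z-u|<\infty$. Since $z$ is Lipschitz on this half-line, $z(t)\to u$ as $t\to-\infty$. ∎

**Lemma A.4 (Orientation).** *We have $V\subset\mathcal K$. After decreasing $\rho_0$, every exact trajectory with $0<s-s_\infty\le\rho_0$ has $d>\Delta$ at some time.*

*Proof.* Let $0<\iota(s-s_\infty)\le\rho_0$ and $w=x(\cdot;\alpha,s)-x(\cdot;\alpha,s_\infty)$. By (6), $w(t_1)\in(s-s_\infty)V\subset\mathcal K$. While both trajectories are in $Q$, Lemma A.2(a) applies to $w$ with an averaged Jacobian. So $w$ stays in $\mathcal K$ and grows, and $x(\cdot;\alpha,s)$ reaches $\partial Q$.

Take any sequence of such trajectories with $s_j-s_\infty(\alpha_j)\to0$. The limiting trajectories converge uniformly to $u$, so the limit $z$ in Lemma A.3 has $(z-u)_+\ge0$ for all $t\le0$. It is therefore a time shift of $\zeta$, which exceeds the threshold.

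It follows that all these trajectories exceed the threshold once $\rho_0$ is small enough. Trajectories with $s<s_\infty$ recover, so $\iota=1$. ∎

**Exit window.** For $c\in\mathcal C_0$, let $\psi^c$ solve the adjoint equation along $\zeta$ with $\psi^c(0)=c$. The product $\psi^c\cdot\dot\zeta$ is a positive constant, while $\dot\zeta\to0$ as $t\to-\infty$. Thus $\psi^c$ is unbounded in backward time and enters one of the cones. That cone is $\mathcal K$, because $\dot\zeta/|\dot\zeta|\to(1,0)$.

Fix $L\ge1$ such that $\zeta(t)\in\operatorname{int}Q$ for $t\le-L$, and $\psi^c(-L)\in\mathcal K$ for all $c\in\mathcal C_0$. By continuity and the convexity of $\mathcal K$, there is $\vartheta\in(0,1]$ with two properties.

- **(P1)** On $[-L,0]$, let $A(t)$ be an average of $Df_3$ over points within $\vartheta$ of $\zeta(t)$. Then every solution of $-\dot\psi=A^{\mathsf T}\psi$ with $\psi(0)\in\operatorname{conv}\mathcal C_0$ has $\psi(-L)\in\mathcal K$.
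- **(P2)** Within $\vartheta$ of $\zeta([-\vartheta,0])$, the maximum defining $d$ is attained in $\mathcal C_0$, and $c\cdot f_3\ge1/C$ for all $c\in\mathcal C_0$.

**Lemma A.5 (Trajectories with small margin).** *There is $\rho\in(0,\rho_0]$ with the following property. Suppose that $T\ge1/\rho$ and that $|s-s_\infty|$, $\|r\|_*$ and $|m_r|$ are at most $\rho$. Then $y=x_r(\cdot;\alpha,s)$ satisfies*

$$
y(t)\in Q\ \text{ on }[t_1,T-L],\qquad |y(t)-\zeta(t-T)|\le\vartheta\ \text{ on }[T-L,T],
$$

*and the maximum of $d(y)$ over $[0,T]$ is attained in $[T-\vartheta,T]$.*

*Proof.* Suppose that there are counterexamples $y_j$, with horizons $T_j$, for a sequence $\rho\to0$. For large $j$, $d(y_j)$ is uniformly below $\Delta$ on $[0,t_1]$ and while $y_j\in Q$. The margins tend to zero, so $y_j$ leaves $Q$ and Lemma A.3 applies.

The limit cannot be the recovering branch, since Lemma A.1 would then keep the margins uniformly negative. Hence, along a subsequence, $y_j(\theta_j+\cdot)\to\zeta$ locally uniformly. Here $\tau_j=\theta_j+\sigma$ and $\zeta(\sigma)\in\partial Q$, so $\sigma>-L$.

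For each small $\epsilon>0$,

$$
\limsup_j\max_{[0,\theta_j-\epsilon]}d(y_j)<\Delta<\lim_jd(y_j(\theta_j+\epsilon)).
$$

The margins tend to zero, so $T_j$ and all maximizers lie within $\epsilon$ of $\theta_j$ for large $j$. Thus $T_j-\theta_j\to0$, and eventually $\tau_j>T_j-L$. All three conclusions hold for large $j$, a contradiction. ∎

**Bracketing.** Fix this $\rho$. There are $\gamma>0$ and $T_0\ge\max\{1/\rho,t_1+L\}$ such that, for $T\ge T_0$ and $\|r\|_*\le\gamma$,

$$
m_r\le-\gamma\ \text{ on }[s_{\min},s_\infty-\rho/2],\qquad
m_r\ge\gamma\ \text{ on }[s_\infty+\rho/2,s_\infty+\rho]. \tag{7}
$$

Indeed, both sets of pairs $(\alpha,s)$ are compact. On the first, use finite-time continuity until clearing and Lemma A.1 afterwards. On the second, Lemma A.4 and compactness give a common time by which the threshold is exceeded by a common amount. Finite-time continuity then applies.

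Take $\eta<\min\{\gamma,\rho,1\}$ and $T\ge T_0$. Call $y=x_r(\cdot;\alpha,s)$ *near-critical* if

$$
|s-s_\infty|\le\rho,\qquad\|r\|_*\le\eta,\qquad|m_r|\le\eta .
$$

For such a trajectory, put $\chi=d(y(T))-\Delta$. Let $t'\in[T-\vartheta,T]$ be a maximizer of $d(y)$, and let $c\in\mathcal C_0$ be active there. Then $\chi\ge m_r+\int_{t'}^Tc\cdot(f_3(y)+r)$. For small $\eta$, (P2) gives

$$
0\le m_r-\chi\le C\|r\|_*,\qquad\text{and}\qquad\chi=m_r\ \text{ if }\|r\|_{L^\infty}\le\eta. \tag{8}
$$

By (S) and (7), $s_T\in(s_\infty,s_\infty+\rho/2)$. So $x^*=x(\cdot;\alpha,s_T)$ is near-critical, and $d(x^*(T))=\Delta$.

**Adjoint growth.** Fix a near-critical $y$ and put $e=y-x^*$. On $[t_1,T]$, let $A$ be any of

$$
Df_3(x^*),\qquad Df_3(y),\qquad \bar A=\int_0^1Df_3(x^*+\theta e)\,d\theta .
$$

Let $-\dot\psi=A^{\mathsf T}\psi$ with $\psi(T)\in\operatorname{conv}\mathcal C_0$. By Lemma A.5, (P1) and Lemma A.2(a), $\psi\in\mathcal K$ on $[t_1,T-L]$.

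On that interval $\|A-A_0\|\le C(|x^*-u|+|y-u|)$, and Lemma A.2(b) bounds the integral of the right side. The final window of length $L$ contributes only bounded factors. Hence, for $t_1\le t\le\sigma\le T$,

$$
\Big|\log\frac{|\psi(t)|}{|\psi(\sigma)|}-\lambda(\sigma-t)\Big|\le C_1\Big(1+\int_t^\sigma|r|\Big). \tag{9}
$$

The integral can be omitted when $A=Df_3(x^*)$.

A solution of $\dot w=Aw$ that is orthogonal to $\psi$ at one time is so at all times. By (5), it avoids both cones until $T-L$. Therefore

$$
|w(\sigma)|\le Ce^{-\nu(\sigma-t)}|w(t)|\qquad(\psi\cdot w=0,\ \ t_1\le t\le\sigma\le T). \tag{10}
$$

Decrease $\eta$ so that $C_1\eta\le\lambda/2$, and define

$$
W(t)=\exp\Big(-\lambda t+C_1\int_0^t|r|\Big),\qquad
G(t)=W(T)|\chi|+\int_t^TW|r|,
$$

$$
E=G(0),\qquad \bar\eta=\|r\|_*+|\chi| .
$$

Then $W\asymp1$ on $[0,t_1]$. Since $\int_t^\sigma|r|\le\eta(\sigma-t+1)$, we have for $t\le\sigma$

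$$
\frac{|\psi(\sigma)|}{|\psi(t)|}\le C\frac{W(\sigma)}{W(t)},\qquad
\frac{W(\sigma)}{W(t)}\le Ce^{-\lambda(\sigma-t)/2},\qquad
G\le C\bar\eta W. \tag{11}
$$

The first inequality holds on $[t_1,T]$ and the others on $[0,T]$. The third follows from the second by summing over unit intervals. In particular, $E\le C\bar\eta$.

The weight $W$ may decay more slowly than $e^{-\lambda t}$. The next lemma shows that this causes no loss, because the residual responsible for the slower decay is already counted in $\|r\|_\lambda$.

**Lemma A.6 (Exact discount rate).** $E\le C(\|r\|_\lambda+e^{-\lambda T}|m_r|)$.

*Proof.* Differentiating $e^{-\lambda t}/W(t)$ and integrating over $[0,\sigma]$ gives

$$
W(\sigma)=e^{-\lambda\sigma}+C_1\int_0^\sigma e^{-\lambda t}|r(t)|\frac{W(\sigma)}{W(t)}\,dt .
$$

Insert this identity in both terms of $G(0)$. Fubini's theorem yields

$$
E=e^{-\lambda T}|\chi|+\|r\|_\lambda+C_1\int_0^Te^{-\lambda t}|r(t)|\frac{G(t)}{W(t)}\,dt .
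$$

By (11), the last term is at most $C\|r\|_\lambda$. By (8) and $e^{-\lambda T}\|r\|_*\le\|r\|_\lambda$, the first is at most $e^{-\lambda T}|m_r|+C\|r\|_\lambda$. ∎

**Lemma A.7 (Comparison of critical trajectories).** *Every near-critical trajectory satisfies*

$$
|s-s_T|\le CE,\qquad \sup_{[0,T]}W|e|\le CE,\qquad \int_0^TW|e|^2\le C\bar\eta E .
$$

*Proof.* A vector $c'\in\mathcal C_0$ active at $x^*(T)$ has $c'\cdot e(T)\le\chi$. A vector $c''\in\mathcal C_0$ active at $y(T)$ has $c''\cdot e(T)\ge\chi$. So some $c\in\operatorname{conv}\mathcal C_0$ satisfies $c\cdot e(T)=\chi$. Since $c\cdot\zeta(0)=\Delta$, we have $|c|\ge1/C$.

Take $A=\bar A$ and $\psi(T)=c$. On $[t_1,T]$ we have exactly $\dot e=\bar Ae+r$. By (11),

$$
|\psi(t)\cdot e(t)|=\Big|\chi-\int_t^T\psi\cdot r\Big|\le C|\psi(t)|\frac{G(t)}{W(t)}. \tag{12}
$$

By (6) and finite-time continuity, $e(t_1)=(s-s_T)\bar v+O(E)$ for some $\bar v\in V$. By (5), $\psi(t_1)\cdot\bar v\ge|\psi(t_1)|/C$. Thus (12) at $t_1$ gives $|s-s_T|\le CE$. It follows that $|e|\le CE$ on $[0,t_1]$.

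Let $v^+$ solve $\dot v^+=\bar Av^+$ with $v^+(t_1)=(1,0)$. The product $\psi\cdot v^+$ is constant. It is at least $|\psi(t)||v^+(t)|/C$, by (5) until $T-L$ and by bounded distortion afterwards. Decompose

$$
e=\frac{\psi\cdot e}{\psi\cdot v^+}\,v^++e^\perp,
$$

and decompose $r$ in the same way. Then $\dot e^\perp=\bar Ae^\perp+r^\perp$, both $e^\perp$ and $r^\perp$ are orthogonal to $\psi$, and $|r^\perp|\le C|r|$. Variation of constants, (10) and (12) give

$$
|e|\le C\Big(\frac GW+g\Big),\qquad
g(t)=e^{-\nu t}E+\int_0^te^{-\nu(t-\sigma)}|r(\sigma)|\,d\sigma .
$$

This also holds on $[0,t_1]$, where $g\ge E/C$.

We have $g\le C\bar\eta$. Since $W(t)\le CW(\sigma)$ for $\sigma\le t$, we also have $Wg\le CE$ and $\int Wg\le CE$. Together with $G\le E$, this proves the second claim and shows that $\int Wg^2\le C\bar\eta E$.

Finally, let $J(t)=\int_0^t1/W$. By (11), $J\le C/W$, so $GJ\le C\bar\eta$. Integration by parts gives

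$$
\int_0^T\frac{G^2}W=G(T)^2J(T)+2\int_0^TGJ\,W|r|\le C\bar\eta E .
$$

This proves the third claim. ∎

**Proof of Theorem 1.** Assume (S). Apply (7) at each query, with the residual of that query. Since $\xi<\gamma$, the readout is negative on $[s_{\min},s_\infty-\rho/2]$ and positive on $[s_\infty+\rho/2,s_\infty+\rho]$. The latter interval contains a grid point. So the first sign-changing cell exists and lies within $\rho$ of $s_\infty$.

At a zero $\hat s$ in that cell, $|m_r|\le\xi$. The learned trajectory is therefore near-critical, and Lemmas A.6 and A.7 give $|\hat s-s_T|\le C\mathcal E$.

Next put $w=x^*-x(\cdot;\alpha,s_\infty)$. We have $w(t_1)\in(s_T-s_\infty)V$, and both trajectories lie in $Q$ on $[t_1,T-L]$. The two parts of Lemma A.2 give

$$
2\kappa\ge w_+(T-L)\ge e^{\lambda T}(s_T-s_\infty)/C .
$$

Now assume (G), and take $T_0=T_1$. By continuity $m^{T_1}(\alpha,s_\infty)=0$, so $s_T=s_\infty$. Apply Lemma A.1 to the states of the limiting trajectories at time $T_1$. For small $\rho\le\rho_1$ and small $\|r\|_*$, every forced trajectory with $|s-s_\infty|\le\rho$ has $d\le\Delta-\gamma$ after $T_1$.

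After decreasing $\gamma$, (7) again holds, now by Lemma A.1 and the transversality in (G). Take $\eta<\gamma$. The first cell is located as before. At $\hat s$ we have $|m_r|\le\xi<\gamma$, so the maximum separation is attained by time $T_1$. The argument of Hao et al. applies on this fixed window:

$$
\mu|\hat s-s_\infty|\le|m^{T_1}(\alpha,\hat s)|\le\xi+C\int_0^{T_1}|r| .
$$

In both cases, adding $\tau_{\rm root}$ gives (2). ∎

## Appendix B. Proofs of the Correction and Optimality Theorems

Assume $\mathcal C_0=\{c\}$, and let $y=x_r(\cdot;\alpha,s)$ be near-critical. Let $z$ be either $x^*$ or $y$, with clearing time $s_z$ and phase-wise Jacobian $A_z$. Define $\psi_z$, $\mu_z$ and $\Sigma_z$ along $z$ as in (3) and (4). A subscript $*$ refers to $x^*$.

Let $v_z$ and $a_z$ solve

$$
\dot v_z=A_zv_z,\qquad v_z(s_z)=(f_2-f_3)(z(s_z)),
$$

$$
\dot a_z=A_za_z+\mathbf 1_{t<s_z}\,\partial_\alpha f_2(z;\alpha),\qquad a_z(t_f)=0 .
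$$

By Lemma A.7, the coefficients and forcing terms for the two choices of $z$ differ by $O(E)$ in $L^1(t_f,t_1)$. The initial times and values also differ by $O(E)$. Gronwall's inequality gives

$$
|v_y(t_1)-v_*(t_1)|+|a_y(t_1)-a_*(t_1)|\le CE. \tag{13}
$$

For $t\ge t_1$ we have $\psi_z\cdot v_z=\mu_z$. Since $v_*(t_1)\in V$ and $E\le C\eta$, (5) gives $\mu_z\asymp|\psi_z(t_1)|$ for small $\eta$. In particular, $\mu_z>0$. By (9) and (11), on $[t_f,T]$,

$$
|\psi_z|\le C\mu_zW,\qquad |\psi_*(t)|\asymp\mu_*e^{-\lambda t}. \tag{14}
$$

**Lemma B.1 (Uniform first-order expansion).** *For both choices of $z$,*

$$
\Big|s-s_T-\frac1{\mu_z}\Big(\chi-\int_{t_f}^T\psi_z\cdot r\Big)\Big|\le C\bar\eta E .
$$

*Proof.* Let $\bar z$ be the other trajectory, and let $I$ be the interval between $s_T$ and $s$. Taylor expansion about $z$ gives

$$
\dot e=A_ze+r+\operatorname{sgn}(s-s_T)\,\mathbf 1_I\,(f_2-f_3)(\bar z)+O(|e|^2).
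$$

Pair this equation with $\psi_z$, and use $e(t_f)=0$ and $c\cdot e(T)=\chi$:

$$
\chi=\int_{t_f}^T\psi_z\cdot r+\int_{s_T}^s\psi_z\cdot(f_2-f_3)(\bar z)+O\Big(\int_{t_f}^T|\psi_z||e|^2\Big).
$$

By (14) and Lemma A.7, the last term is $O(\mu_z\bar\eta E)$.

We also have $|I|\le CE$. On $I$, $|\bar z-z(s_z)|\le CE$ and $|\psi_z-\psi_z(s_z)|\le C\mu_zE$. The second integral is therefore $\mu_z(s-s_T)+O(\mu_zE^2)$. Divide by $\mu_z$ and use $E\le C\bar\eta$. ∎

**Proof of Theorem 2.** Take $y=\hat x$. By Lemma A.6 and (8), $E\le C\mathcal E$ and $\bar\eta\le C(\|r\|_*+\xi)$. Lemma B.1 with $z=y$ is then the bound on $\tilde s$.

Lemma A.7 with $r=0$ shows that $s_T$ is the only zero of $m$ within $\rho$ of $s_\infty$. Hence $s_T$ is continuous in $\alpha$. It solves $c\cdot x(T;\alpha,s)=\Delta$, and the $s$-derivative of the left side is $\mu_*>0$. For $t\ge t_1$ we have $\psi_z\cdot a_z=-\mu_z\Sigma_z$. By the implicit-function theorem, $s_T$ is $C^1$ with derivative $\Sigma_*$. By (14), $|\Sigma_*|\le C$.

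On $[t_1,T]$, the function $w=a_*+\Sigma_*v_*$ solves $\dot w=A_*w$ and is orthogonal to $\psi_*$. So $c\cdot w(T)=0$, and $|w(t)|\le Ce^{-\nu t}$ by (10). Since $\frac d{dt}(\psi_y\cdot w)=\psi_y\cdot(A_*-A_y)w$, Lemma A.7 gives

$$
|\psi_y(t_1)\cdot w(t_1)|\le C\mu_y\int_{t_1}^TW|e|\,|w|\,dt\le C\mu_yE .
$$

On the other hand, (13) gives

$$
\psi_y(t_1)\cdot w(t_1)=\mu_y(\Sigma_*-\Sigma_y)+O(\mu_yE).
$$

Therefore $|\Sigma_y-\Sigma_*|\le CE\le C\mathcal E$. ∎

**Proof of Theorem 3.** Lemma B.1 and (14) remain valid in the original coordinates, which we use here.

(a) Put $r=-p\,\psi_*/|\psi_*|$. Take the surrogate $x_r(\cdot;\alpha,s)$ and the readout $M=m_r-\xi$. The residual does not depend on $s$, so the fault-on phase does not anticipate the clearing time.

Theorem 1 applies. At any extracted zero, (8) gives $\chi=m_r=\xi$. By (14) at time $T$, $1/\mu_*\asymp e^{-\lambda T}$. Lemma B.1 with $z=x^*$ and (14) now yield

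$$
\hat s-s_T\ge\frac1{\mu_*}\Big(\xi+\int_{t_f}^Tp\,|\psi_*|\Big)-C\eta\mathcal E\ge\Big(\frac1C-C\eta\Big)\mathcal E .
$$

For small $\eta$, this proves (a).

(b) Apply (a) with $\xi=0$ and with $p$ supported in $[s_{\max},s_{\max}+1]$. Scale $p$ so that $\mathcal E=Re^{-\lambda T}$, where $R$ is a constant. This is admissible for large $T$, and $\|r\|_{L^1}\le CRe^{-\lambda T}$. We obtain $m_r(\alpha,\hat s)=0$ and $\hat s-s_T\ge Re^{-\lambda T}/C$.

If $|m(\alpha,\hat s)|\le\eta$, then the exact trajectory at $\hat s$ is near-critical. Lemmas A.6 and A.7 then give $|\hat s-s_T|\le C\eta e^{-\lambda T}$. This is impossible for a sufficiently large fixed $R$. ∎

## Appendix C. Proof of Proposition 1

Hyperbolic equilibria are isolated, so there are countably many. Let $\mathcal S$ be the set of clearing times whose trajectories converge to unstable equilibria. Each stable manifold is a countable union of embedded discs. By (c), $\mathcal S$ is therefore countable, and the equilibria involved have type one.

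Exclude the following values of $\Delta$:

1. the values of $d$ at equilibria, and the values $\sup_td(x(t;\alpha,s))$ for $s\in\mathcal S$;
2. the critical values of $t\mapsto c\cdot z(t)$, for each $c\in\mathcal C$ and each unstable branch $z$ of a type-one equilibrium;
3. for each integer $k>s_{\max}$, the values that the Lipschitz function $s\mapsto\max_{[0,k]}d(x(t;\alpha,s))$ takes where its derivative is zero or does not exist.

The first set is countable. The others are null, by Sard's theorem and its version for Lipschitz functions of one variable.

Recovery is an open condition, so the first non-recovering time $s_\infty$ is attained. Its trajectory is a limit of recovering trajectories and has $d\le\Delta$. By (a) and exclusion 1, it converges to an equilibrium $u\in\Omega$.

Suppose that $u$ is stable. The trajectory must then touch the threshold, and it recovers when restarted at a large integer time $k$. The margin $m^k$ vanishes at $s_\infty$ and is negative to its left. By exclusion 3, its derivative there exists and is positive. This gives (G).

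Otherwise $s_\infty\in\mathcal S$ and $u$ has type one. By exclusion 1, the trajectory stays in $\Omega$. Since $f_3$ is tangent to the stable manifold, (c) gives the transversality in (S). By (a), (b) and exclusions 1 and 2, each unstable branch either recovers or exits transversally.

The cone argument for (6), Lemma A.3 and the first paragraph of the proof of Lemma A.4 do not use the fate of the branches. They show that trajectories with $s$ slightly below $s_\infty$ leave $Q$ along a branch. These trajectories recover, so the branches cannot both exit.

Suppose that both branches recover. For any small box around $u$, an orbit starting close enough to $u$ has two options, by the arguments of Lemmas A.2(b) and A.3. It stays in the box and converges to $u$, or it leaves near a branch and follows that branch to a stable equilibrium. The closure of the unstable manifold is then a compact, asymptotically stable invariant subset of $\Omega$. So the limiting trajectory recovers, a contradiction.

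Exactly one branch therefore recovers, and (S) holds. ∎
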